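# Sharp Field-Voltage Thresholds for State Observation of a Salient Pole Synchronous Generator with Stator Losses: Accuracy and Settling Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the state of the fourth-order salient pole generator model can be reconstructed from Phasor Measurement Unit (PMU) data and the mechanical power. The parameters are known, and the results are worst-case over trajectories with a known bound whose mean field voltage is at least $E>0$ and whose root mean square terminal voltage is at most $\bar V$. Two thresholds appear:
$$E_1=\bar V\,\frac{X_d-X_q}{|R+jX_q|},\qquad E_2=\frac{\bar V}{\sqrt2}\,\frac{X_d-X_q'}{|R+jX_q'|}.$$
With positive damping and $E>E_1$, a third-order observer converges globally and exponentially, without the field voltage and without signal excitation. For $E<E_1$ no observer converges on all trajectories, even if the field voltage is measured, and the minimax angle error is exactly $\arccos(E/E_1)$. We also find the minimax error under noise of size $\varepsilon$, up to constant factors. At $E=E_1$ it is of order $\varepsilon^{1/3}$. The second threshold governs the settling time when the data are exact and the field voltage is unknown. For $E_1<E<E_2$ and a large enough trajectory bound, the optimal settling time grows like the reciprocal of the damping. For $E>\max\{E_1,E_2\}$ and $R\le X_q'/5$, a data window of fixed length determines the state for all sufficiently small damping, including zero.

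**Index Terms.** Dynamic state estimation, phasor measurement units, synchronous generator, fundamental limitations.

## I. Introduction

Power systems are increasingly operated in regimes that a steady-state description does not capture. Together with the spread of PMUs, this has made dynamic state estimation of synchronous generators (SGs) a central monitoring task [1]. The estimates matter most during faults and loss of synchronism, so guarantees are needed far from equilibrium.

Most estimators in use are variants of the Kalman filter [1], but there are also designs with proofs. For the third-order flux-decay model, an observer that needs no input measurements is given in [2], and its errors under noise are bounded in [3]. Robust observers with guaranteed upper error bounds are designed in [4], and algebraic observability of power system models is studied in [5]. For the fourth-order model, [6] shows that the state is not a static function of the measurements. It then constructs an observer for a lossless machine without transient saliency, using both inputs and an excitation condition.

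The closest work is that of Bobtsov, Ortega, Lorenz-Meyer and Schiffer [7], who admit saliency and stator losses. They ask for exponential observers along all bounded trajectories, with either both inputs or only the mechanical power measured. Their solution of the second problem rests on two ideas, which we also use:

**(i)** a copy of the swing equation yields the speed, at a rate fixed by the mechanical damping;

**(ii)** the quadrature axis equation, which does not contain the field voltage, then locates the rotor.

In this paper we establish how far such results can go.

*Accuracy.* Without a restriction on the trajectories, neither problem of [7] is solvable. The restriction that repairs them is a lower bound on the mean field voltage, and its sharp value $E_1$ is set by the saliency. For positive damping we determine the best possible angle error on both sides of $E_1$, exactly for noise-free data and up to constant factors under noise. It is given by the inverse of the machine's power-angle curve. A third-order observer achieves this order, and measuring the field voltage does not improve it.

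*Settling time.* Step (i) is slow when the damping is small. With unknown field voltage and a large enough trajectory bound, we show that no estimator avoids this slowness below a second threshold $E_2$. Above both thresholds it can be avoided, provided $R\le X_q'/5$. To our knowledge, no lower bounds on accuracy or settling time were previously available for this model.

Some ingredients come from the literature on sensorless drives, where the model and the measurements are different. Indistinguishable trajectories are used there to rule out global observers [8], [9]. The signal $G$ below corresponds to the active flux [10], which enters the local observability conditions of [11]. The dead-zone term in our observer follows the convexity-based design of Malaizé, Praly and Henwood [12].

Section II gives the model and the problems. Accuracy is treated in Section III and settling time in Section IV. Section V evaluates the thresholds, and Section VI concludes.

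## II. Synchronous Generator Model and PMU Measurements

### A. Two-axis fourth-order model

The state is $x=(\delta,\omega,E_q',E_d')$ and the input is $u=(P_m,E_f)$. Writing $T_d,T_q$ for $T_{d0}',T_{q0}'$, the model of [7], [13] is
$$
\begin{aligned}
\dot x_1&=x_2, & T_d\dot x_3&=u_2-x_3-(X_d-X_d')I_d,\\
\dot x_2&=-a_0x_2+b_0(u_1-P_e), & T_q\dot x_4&=-x_4+(X_q-X_q')I_q,
\end{aligned}\tag{1}
$$
where $a_0=D\omega_0/(2H)$ and $b_0=\omega_0/(2H)$. The stator equations are
$$V_q=x_3-RI_q-X_d'I_d,\qquad V_d=x_4+X_q'I_q-RI_d.\tag{2}$$

**Assumption 1.** The parameters are known and satisfy $T_d,T_q,b_0,X_d'>0$, $\;a_0,R\ge0$ and $X_d>X_q>X_q'>0$.

We abbreviate
$$Z=R+jX_q,\qquad Z'=R+jX_q',\qquad Z_d=R+jX_d,$$
$$L=X_d-X_q,\qquad \ell=X_q-X_q',\qquad \kappa=\frac{|Z|^2}{R^2+X_dX_q}\in(0,1).$$
A star denotes complex conjugation. Angle errors are distances on the circle.

### B. Available PMU measurements

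The PMU provides the terminal phasors
$$V=(V_q-jV_d)e^{jx_1},\qquad I=(I_q-jI_d)e^{jx_1}.$$
The six PMU signals of [7] are functions of these. So are the air-gap power $P_e=\operatorname{Re}(VI^*)+R|I|^2$ and the signals
$$F=V+Z'I,\qquad G=V+ZI,\qquad M=-jLV/Z .$$
Lower case letters denote the same phasors in the rotor frame: $(v,i,f,g,m)=(V,I,F,G,M)e^{-jx_1}$.

**Lemma 1.** The equations for $x_3,x_4$ in (1), together with (2), are equivalent to
$$x_3=\operatorname{Re}[v+(R+jX_d')i],\qquad x_4=-\operatorname{Im}f,\tag{3}$$
$$T_q\tfrac{d}{dt}\operatorname{Im}f=-\operatorname{Im}g,\tag{4}$$
$$u_2=T_d\dot x_3+\operatorname{Re}(v+Z_di).\tag{5}$$
Moreover, with $S=\kappa\,(RLT_qx_4/|Z|^2-T_dx_3)$,
$$\operatorname{Re}g=\kappa(u_2-\operatorname{Re}m)+\dot S.\tag{6}$$

*Proof.* Equation (3) is (2) in complex notation. Given (3), we have $\operatorname{Im}g=-x_4+\ell I_q$ and $\operatorname{Re}(v+Z_di)=x_3+(X_d-X_d')I_d$. This gives (4) and (5). Next, $i=(g-v)/Z$ implies
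$$v+Z_di=\frac{Z_d}{Z}g+m,\qquad \frac{Z_d}{Z}=\frac1\kappa+j\frac{RL}{|Z|^2}.$$
Take real parts and use (5) and $\operatorname{Im}g=T_q\dot x_4$ to obtain (6). ∎

Hence every smooth triple $(x_1,V,I)$ that satisfies (4) defines a trajectory. The other states and the inputs are read off from (3), (5) and the swing equation.

### C. Problem formulation

Fix $E>0$, $\bar V>0$ and $K\ge\max\{\bar V,(E+\bar V)/|Z|\}$. Let $\mathcal C$ be the set of trajectories on $[0,\infty)$, with continuous $u,V,I$, such that for all $0\le s\le t$,
$$\int_s^tu_2\ge E(t-s)-K,\qquad \int_s^t|V|^2\le\bar V^2(t-s)+K,\qquad |x_2|,|V|,|I|\le K.\tag{7}$$
No network model is imposed. Faults, pole slips and temporary negative field forcing are allowed. The thresholds are
$$E_1=\frac{L\bar V}{|Z|},\qquad E_2=\frac{(L+\ell)\bar V}{\sqrt2\,|Z'|}.$$

An *estimator* is any causal map from the measured signals to $\hat x$. As in [7], there are two cases.

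**PF1** (complete input measurement): $V,I,u_1,u_2$ are measured.

**PF2** (partial input measurement): $V,I,u_1$ are measured.

*Noise of size $\varepsilon$* means that each measured signal carries a continuous additive error of modulus at most $\varepsilon$. For $k=1,2$, the minimax error in PF$k$ is
$$\mathcal E_k(\varepsilon)=\inf_{\text{estimators}}\ \sup_{\mathcal C,\ \text{noise}}\ \limsup_{t\to\infty}|\hat x_1(t)-x_1(t)|.$$
Clearly $\mathcal E_1\le\mathcal E_2$. By (3), an estimate of $x_1$ gives estimates of $x_3,x_4$ with errors $O(|\hat x_1-x_1|+\varepsilon)$.

**Lemma 2.** There is a constant $C$, independent of $E$ and $a_0$, such that on $\mathcal C$ we have $|f|,|g|,|m|,|S|\le C$ and
$$\int_s^t|m|\le E_1(t-s)+C.\tag{8}$$
The quantity $\mathcal N(s,t)=\int_s^tg+T_q[f(t)-f(s)]$ is real, and
$$\mathcal N(s,t)\ge\kappa(E-E_1)(t-s)-C.\tag{9}$$

*Proof.* The pointwise bounds follow from (3) and (7). The inequality $|V|\le(\bar V+|V|^2/\bar V)/2$ and (7) give (8). Equation (4) shows that $\mathcal N$ is real. Integrating (6) and using (7) and (8) gives (9). ∎

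## III. Attainable Accuracy with Full and Partial Input Measurement

In this section $a_0>0$. The letters $c,C$ denote positive constants that depend only on the machine parameters, $\bar V$ and $K$. In particular they do not depend on $E$. The choice of $K$ ensures $E\le C$.

### A. Preliminary lemmata

Define
$$p(\alpha)=\sin\alpha\,(E-E_1\cos\alpha),\qquad \alpha_0=\arccos\min\{1,E/E_1\}.$$
For $R=0$, the function $p$ is proportional to the classical power-angle curve at load angle $\pi-\alpha$. It increases strictly from $0$ to $E$ on $[\alpha_0,\pi/2]$. Let $\alpha_\star:[0,E]\to[\alpha_0,\pi/2]$ be its inverse. Since $p(\alpha)/\sin\alpha$ is increasing and at most $E$,
$$\varepsilon\le E\,\alpha_\star(\varepsilon),\qquad \alpha_\star(k\varepsilon)\le\tfrac\pi2k\,\alpha_\star(\varepsilon)\quad(k\ge1,\ k\varepsilon\le E).\tag{10}$$

**Lemma 3.** For each $\alpha\in[\alpha_0,\pi/2]$, the set $\mathcal C$ contains equilibria with $x_1^\pm=\pm\alpha$, the same $V$, and the same $u_2=E$, such that
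$$|I^+-I^-|=\frac{2\kappa\,p(\alpha)}{|Z|},\qquad |u_1^+-u_1^-|=\frac{2\kappa\bar V p(\alpha)}{|Z|}.$$

*Proof.* Take $V=j\bar VZ/|Z|$, so that $M=E_1$. Put
$$z=\kappa(E-E_1\cos\alpha)\in[0,E],\qquad I^\pm=(ze^{\pm j\alpha}-V)/Z.$$
Then $g=z$ is real and $f$ is constant, so (4) holds. Equation (6) gives $u_2=z/\kappa+E_1\cos\alpha=E$. The bounds (7) hold by the choice of $K$. Finally,
$$u_1^\pm=P_e^\pm=\operatorname{Re}\big(G^\pm(I^\pm)^*\big)=\frac{Rz^2}{|Z|^2}\mp\frac{\bar Vz\sin\alpha}{|Z|},$$
and $z\sin\alpha=\kappa p(\alpha)$. ∎

**Remark 1.** For $E<E_1$ and $\alpha=\alpha_0$, these are distinct equilibria with identical inputs and identical nonzero terminal phasors. Thus the two problems of [7], which ask for convergence along all bounded trajectories, have no solution. In particular, the partial-input result [7, Proposition 4] requires an additional hypothesis.

### B. State observer

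Choose $\rho\ge1$ and $\alpha\in[0,\pi/2)$. The observer has state $(\hat\omega,\chi)\in\mathbb R\times\mathbb C$ and is driven by the measured signals:
$$
\begin{aligned}
\dot{\hat\omega}&=-a_0\hat\omega+b_0(u_1-P_e),\\
\dot\chi&=j\hat\omega\chi+G+\kappa\sin^2\!\alpha\;M-\sigma\zeta,\\
\zeta&=\chi+T_qF,\qquad \sigma=\max\{0,\,1-\rho/|\zeta|\}.
\end{aligned}\tag{11}
$$
Its outputs are $\hat x_1=\arg\zeta$ and $\hat x_2=\hat\omega$, with $\hat x_3,\hat x_4$ given by (3) at $\hat x_1$. At $\zeta=0$ set $\sigma=\hat x_1=0$. The map $\zeta\mapsto\sigma\zeta$ is globally Lipschitz, so solutions exist for all time.

The first equation is the speed estimator of [7]. The term in $M$ is a deliberate bias, which is useful near and below the threshold.

**Lemma 4.** There is a constant $C_0\ge1$ with the following property. Let $0\le\varepsilon\le1$, and put
$$\nu=C_0\rho\varepsilon,\qquad \mu=\kappa(E-E_1\cos^2\alpha)-\nu,\qquad \vartheta=\frac{\rho}{\mu}\max\{0,\nu-\kappa p(\alpha)\}.$$
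Suppose that $\mu>0$, $\vartheta\le1$ and $\rho\cos\alpha\ge C_0$. Then, for every trajectory in $\mathcal C$, all noise of size $\varepsilon$ and all initial conditions, the state of (11) is bounded, the angle error is eventually less than $\pi/2$, and
$$\limsup_{t\to\infty}\tan|\hat x_1-x_1|\le\tan\alpha+C_0\frac{\sin\alpha+\vartheta+\varepsilon}{\rho\cos^2\alpha}.\tag{12}$$
If also $\alpha=\varepsilon=0$, then $\hat x-x\to0$ exponentially.

*Proof.* **Step 1: error coordinates.** The first equation of (11) gives
$$|\hat\omega-x_2|\le C\varepsilon+|\hat\omega(0)-x_2(0)|e^{-a_0t}.$$
Since $|(1-\sigma)\zeta|\le\rho$, the second gives $|\dot\chi-(j\hat\omega-1)\chi|\le\rho+C$. Hence $\chi$ is bounded, and eventually $|\chi|\le C\rho$.

Using the true signals, define
$$w=\chi e^{-jx_1}-jT_qx_4-S,\qquad r=S+T_q\operatorname{Re}f.$$
Then $r$ is real, $|r|\le C$, and
$$|\zeta e^{-jx_1}-w-r|\le C\varepsilon.\tag{13}$$
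By (4) and (6),
$$\dot w=-\sigma(w+r)+\kappa\big(u_2-\cos^2\!\alpha\operatorname{Re}m+j\sin^2\!\alpha\operatorname{Im}m\big)+\Delta.\tag{14}$$
Here $\Delta=j(\hat\omega-x_2)\chi e^{-jx_1}+O(\varepsilon)$. For $C_0$ large, $|\Delta|$ is eventually at most $\nu$ plus an exponentially decaying term. From now on all times are taken sufficiently large.

**Step 2: the dead zone is left often enough.** By (7), (8) and (14),
$$\tfrac d{dt}\operatorname{Re}w=-\sigma(\operatorname{Re}w+r)+\varphi_0,\qquad \int_s^t\varphi_0\ge\mu(t-s)-C.\tag{15}$$
Since $|w|\le C\rho$, integration gives $C\rho\int_s^t\sigma\ge\mu(t-s)-C\rho$. Therefore
$$\Phi(t,s):=\exp\Big(-\int_s^t\sigma\Big)\le Ce^{-\mu(t-s)/(C\rho)}.\tag{16}$$

**Step 3: confinement to a sector.** Let $w_\pm=\sin\alpha\operatorname{Re}w\mp\cos\alpha\operatorname{Im}w$. Equation (14) gives $\dot w_\pm=-\sigma(w_\pm+r\sin\alpha)+\varphi_\pm$, where
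$$\varphi_\pm\ge\kappa\sin\alpha\,\big[u_2-\cos\alpha\,(\cos\alpha\operatorname{Re}m\pm\sin\alpha\operatorname{Im}m)\big]-|\Delta|.$$
The square bracket is at least $u_2-|m|\cos\alpha$. Hence, uniformly in $t\ge s$,
$$\int_s^t\big(\varphi_\pm+\mu\vartheta/\rho\big)\ge-C\sin\alpha-o(1)\qquad(s\to\infty).$$

We apply variation of constants from a large time $t_0$, using three facts. First, $\int_{t_0}^t\Phi(t,s)\sigma(s)\,ds\le1$. Second, $\int_{t_0}^t\Phi(t,s)\,ds\le C\rho/\mu$ by (16). Third, $\Phi(t,\cdot)$ is positive and nondecreasing, with $\Phi(t,t)=1$. By the second mean value theorem, for every continuous real $\varphi$ there is therefore $s'\in[t_0,t]$ with $\int_{t_0}^t\Phi(t,s)\varphi(s)\,ds=\int_{s'}^t\varphi$.

It follows that $\liminf w_\pm\ge-C(\sin\alpha+\vartheta)$, that is,
$$\cos\alpha\,|\operatorname{Im}w|\le\sin\alpha\,(\operatorname{Re}w+C)+C\vartheta+o(1).\tag{17}$$
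The same argument applied to (15) gives $\operatorname{Re}w\ge-C$ eventually.

**Step 4: distance from the origin.** The last two bounds and (13) imply $|\zeta|\cos\alpha\le\operatorname{Re}w+C_1$ for a constant $C_1$. Thus $\sigma=0$ whenever $\operatorname{Re}w\le\rho\cos\alpha-C_1$. On any interval $[s,t]$ where this holds, (15) shows that $\operatorname{Re}w$ increases by at least $\mu(t-s)-C$. So $\operatorname{Re}w$ reaches this level and afterwards never falls more than $C$ below it.

For $C_0$ large we conclude that, eventually,
$$\operatorname{Re}(\zeta e^{-jx_1})\ge\tfrac12\rho\cos\alpha.\tag{18}$$
By (13) and (17),
$$|\operatorname{Im}(\zeta e^{-jx_1})|\le\tan\alpha\,\operatorname{Re}(\zeta e^{-jx_1})+C\frac{\sin\alpha+\vartheta+\varepsilon}{\cos\alpha}+o(1).$$
Dividing by the real part and using (18) proves (12).

If $\alpha=\varepsilon=0$, then $\frac d{dt}\operatorname{Im}w=-\sigma\operatorname{Im}w+\operatorname{Im}\Delta$, and $\Delta$ decays exponentially. By (16), so does $\operatorname{Im}w$. Equations (13), (18) and (3) give the last claim. ∎

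**Proposition 1.** Let $a_0>0$ and $E>E_1$. Take $\alpha=0$ and $\rho\ge C_0$ in (11). For all trajectories in $\mathcal C$ and all initial conditions of the observer:

**(i)** with exact data, $\hat x-x\to0$ exponentially and the observer state is bounded;

**(ii)** with noise of size $\varepsilon\le c(E-E_1)/\rho^2$,
$$\limsup_{t\to\infty}|\hat x-x|\le\frac{C\rho\,\varepsilon}{E-E_1}.$$

*Proof.* For $c$ small we have $\varepsilon\le1$, $\mu\ge\kappa(E-E_1)/2$ and $\vartheta\le C\rho^2\varepsilon/(E-E_1)\le1$. Apply Lemma 4, the speed bound in its Step 1, and (3). ∎

**Remark 2.** The sensitivity of open-loop integration to noise is raised in [7, Remark 3]. Proposition 1(ii) shows that (11) does not drift.

### C. The minimax error

**Proposition 2.** Let $a_0>0$.

**(i)** With exact data, $\mathcal E_1(0)=\mathcal E_2(0)=\arccos\min\{1,E/E_1\}$.

**(ii)** For $0\le\varepsilon\le E$,
$$c\,\alpha_\star(\varepsilon)\le\mathcal E_1(\varepsilon)\le\mathcal E_2(\varepsilon)\le C\,\alpha_\star(\varepsilon),$$
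with constants independent of $E$ and $\varepsilon$.

*Proof.* *Lower bounds.* Let $c_1=\min\{1,|Z|/\max\{1,\bar V\}\}$, and take the equilibria of Lemma 3 with $\alpha=\alpha_\star(c_1\varepsilon)$. The average of their two records $(V,I,u)$ is within $\varepsilon$ of each. Their rotor angles are at distance $2\alpha$. An estimator fed with the average therefore has limiting error at least $\alpha$ on one of them. Thus $\mathcal E_1(\varepsilon)\ge\alpha_\star(c_1\varepsilon)$. With (10), this proves both lower bounds.

*Upper bound in (i).* For $\varepsilon=0$ and $\alpha\in(\alpha_0,\pi/2)$ we have $\mu>0$ and $\vartheta=0$. In (12), let $\rho\to\infty$ and then $\alpha\downarrow\alpha_0$.

*Upper bound in (ii).* Let $\varepsilon>0$, $\rho=2C_0$ and $k=C_0\rho/\kappa$. Suppose that $\varepsilon\le1$, $k\varepsilon\le E$ and $\alpha:=\alpha_\star(k\varepsilon)\le\pi/3$. Then $\kappa p(\alpha)=\nu$, so $\mu>0$ and $\vartheta=0$. By (12) and (10), the limiting error is at most $C(\alpha+\varepsilon)\le C\alpha_\star(\varepsilon)$. If one of the three conditions fails, (10) gives $\alpha_\star(\varepsilon)\ge c$, and the trivial bound $\pi$ suffices. ∎

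**Remark 3.** As $\varepsilon\to0$,
$$\alpha_\star(\varepsilon)\sim\begin{cases}\varepsilon/(E-E_1),&E>E_1,\\ (2\varepsilon/E_1)^{1/3},&E=E_1,\\ \arccos(E/E_1),&E<E_1.\end{cases}$$
An estimator whose limiting error is $O(\varepsilon)$ therefore exists if and only if $E>E_1$. For fixed $\rho$, the gain in Proposition 1(ii) has the optimal order. In the worst case, measuring the field voltage improves the accuracy by at most a constant factor.

## IV. Attainable Settling Time with Partial Input Measurement

In this section the data are exact and $a_0\ge0$ varies, while all other parameters stay fixed. Fix a tolerance $\theta\in(0,\pi/2)$. Let $\mathcal T(a_0)$ be the infimum of the times $T$ for which some PF2 estimator achieves $|\hat x_1(t)-x_1(t)|\le\theta$ for all $t\ge T$ and all trajectories in $\mathcal C$.

If two trajectories $x,\tilde x$ share $(V,I,u_1)$, then their angle difference $\eta=\tilde x_1-x_1$ satisfies
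$$\dot\eta=\Omega e^{-a_0t}\tag{19}$$
for a constant $\Omega$. For small damping, the issue is whether two rotors can keep slipping past each other while producing the same record.

### A. Preliminary lemmata

The first lemma shows that they can when $E<E_2$.

**Lemma 5.** Let $E<E_2$. There are $\tau>0$ and $K_0$, independent of $a_0$, such that for $K\ge K_0$ the set $\mathcal C$ contains two trajectories with the same $(V,I)$ and the following properties.

**(i)** If $a_0>0$, they share $u_1$ on $[0,\tau/a_0]$, and $\eta(\tau/a_0)=\pi$.

**(ii)** If $a_0=0$, they share $u_1$ for all time, and $\dot\eta$ is a nonzero constant.

*Proof.* Since $E<E_2$, there are $J,\tau>0$ with
$$(L+\ell)Je^{-2\tau}>E,\qquad 2J^2|Z'|^2<\bar V^2.\tag{20}$$
Let $\Omega\ge1$. If $a_0=0$, put $\eta=\Omega t$. Otherwise choose a smooth $\eta$ that satisfies (19) on $[0,\tau/a_0]$, has $\eta(\tau/a_0)=\pi$, and obeys $e^{-2\tau}\le\dot\eta/\Omega\le1$ for all time. With $k=\dot\eta/\Omega$, set
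$$F=\frac{j\ell J}{\Omega T_q}(e^{j\eta}-1),\qquad G=\ell Jk\,(1+e^{j\eta}).\tag{21}$$
These correspond to $I=(G-F)/(j\ell)$ and $V=F-Z'I$.

For $x_1=0$, both sides of (4) equal $-\ell Jk\sin\eta$. For $\tilde x_1=\eta$, both equal $\ell Jk\sin\eta$. We thus obtain two trajectories. Their mechanical powers are $P_e$ and $P_e+(\ddot\eta+a_0\dot\eta)/b_0$, which agree as long as (19) holds.

It remains to check (7). Uniformly in $t$ and $a_0$, we have $I=-jJk(1+e^{j\eta})+O(1/\Omega)$ and $V=-Z'I+O(1/\Omega)$. Hence, in both rotor frames,
$$
\begin{aligned}
\operatorname{Re}(v+Z_di)&=(L+\ell)Jk(1+\cos\eta)+O(1/\Omega),\\
|V|^2&=2J^2|Z'|^2k^2(1+\cos\eta)+O(1/\Omega).
\end{aligned}
$$
Also $|\int_s^tk\cos\eta|\le2/\Omega$ and $k^2\le k\le1$, and $x_3,\tilde x_3$ are uniformly bounded. Fix $\Omega$ large. Then (5) and (20) give (7) for all sufficiently large $K$. ∎

The next lemma will show that no other waveform, at any nonzero slip, sustains a higher mean field voltage.

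**Lemma 6.** Let $R\le X_q'/5$. There is an odd function $\gamma:\mathbb R\to(-1,1)$ with the following property. Let $\lambda\ne0$, let $(v_n)_{n\in\mathbb Z}$ and $(i_n)_{n\in\mathbb Z}$ be square summable, and put
$$B_n=Z+jn\lambda Z',$$
$$P_n=(1+jn\lambda)v_n+B_ni_n,\qquad Q_n=(1+j(n-1)\lambda)v_n+B_{n-1}i_n.$$
If $|P_n|=|P_{-n}|$ and $|Q_{1+n}|=|Q_{1-n}|$ for all $n$, then
$$(1-\gamma(\lambda))\,|v_0+Z_di_0|^2\le\frac{(L+\ell)^2}{|Z'|^2}\sum_{n\text{ even}}|v_n|^2.\tag{22}$$

*Proof.* **Step 1: a recursion.** Put $h=\lambda|Z'|/|Z|$ and $\beta=R\ell/(|Z||Z'|)\le1/5$. Then $|B_n|^2=|Z|^2A_n$, where
$$A_n=1+2\beta nh+n^2h^2\ge(1-\beta)(1+n^2h^2).$$
Eliminating $i_n$ gives
$$B_{n-1}P_n-B_nQ_n=-\ell\lambda v_n.\tag{23}$$
For $k\ge0$ define
$$(d_k,z_k,s_k)=\begin{cases}(|P_k|,\ |v_{-k}|,\ -1),&k\text{ even},\\ (|Q_{k+1}|,\ |v_{k+1}|,\ +1),&k\text{ odd}.\end{cases}$$
Then $\|z\|^2=\sum_{n\text{ even}}|v_n|^2$ and $d_k=o(k)$. Apply (23) with $n=-k$ for even $k$, and with $n=k+1$ for odd $k$. The two symmetries yield
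$$d_k\le r_kd_{k+1}+\frac{\ell}{|Z'|}q_kz_k,\qquad r_k=\sqrt{\frac{A_{s_kk}}{A_{s_k(k+1)}}},\quad q_k=\frac{|h|}{\sqrt{A_{s_k(k+1)}}}.\tag{24}$$

**Step 2: iteration.** Let $\Pi_0=1$ and $\Pi_k=r_0\cdots r_{k-1}$. For $k\ge1$,
$$\Pi_k^2=\frac1{A_{s_{k-1}k}}\prod_{l=1}^{k-1}\Big(\frac{A_l}{A_{-l}}\Big)^{s_l},\qquad \log\frac{A_l}{A_{-l}}=2\operatorname{artanh}\frac{2\beta lh}{1+l^2h^2}.$$
These logarithms have a common sign. Their moduli form a unimodal sequence bounded by $\log\frac{1+\beta}{1-\beta}$. A finite alternating sum of a nonnegative unimodal sequence has modulus at most its largest term, as one sees by splitting the sum at that term. Hence
$$\Pi_k^2\le\frac{1+\beta}{(1-\beta)^2(1+k^2h^2)}.\tag{25}$$
In particular $\Pi_kd_k\to0$, and iteration of (24) gives
$$d_0\le\frac{\ell}{|Z'|}\sum_{k\ge0}\Pi_kq_kz_k,\qquad d_1\le\frac{\ell}{|Z'|}\sum_{k\ge1}\frac{\Pi_k}{\Pi_1}q_kz_k.\tag{26}$$
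We shall also use the identity
$$(L+\ell)Z=LZ'+\ell Z_d.\tag{27}$$

**Step 3: the case $|h|\ge\beta$.** For $k\ge1$,
$$A_{s_k(k+1)}-A_{s_kk}-h^2=2kh^2+2\beta s_kh\ge0.$$
So $r_k^2+q_k^2\le1$, and $\Pi_k^2q_k^2\le\Pi_k^2-\Pi_{k+1}^2$. By telescoping and the Cauchy–Schwarz inequality, (26) gives
$$|Q_0|^2=d_1^2\le\frac{\ell^2}{|Z'|^2}\sum_{k\ge1}z_k^2.$$
The definition of $Q_0$ implies
$$B_{-1}(v_0+Z_di_0)=Z_dQ_0-\big(\lambda(L+\ell)+jL\big)v_0.$$
Since $\operatorname{Re}(Z'Z_d^*)\ge0$, (27) gives $L^2|Z'|^2+\ell^2|Z_d|^2\le(L+\ell)^2|Z|^2$. Applying Cauchy–Schwarz once more,
$$
\begin{aligned}
|Z|^2A_{-1}|v_0+Z_di_0|^2&\le\Big(\frac{\ell^2|Z_d|^2}{|Z'|^2}+L^2+\lambda^2(L+\ell)^2\Big)\|z\|^2\\
&\le\frac{(L+\ell)^2}{|Z'|^2}|Z|^2(1+h^2)\|z\|^2.
\end{aligned}
$$
This is (22) with $\gamma=2\beta h/(1+h^2)$.

**Step 4: the case $|h|<\beta$.** By (25),
$$\sum_{k\ge0}\Pi_k^2q_k^2\le\frac{1+\beta}{(1-\beta)^3}\sum_{k\ge1}\frac{h^2}{1+k^2h^2}\le\frac{(1+\beta)\pi\beta}{2(1-\beta)^3}<0.81.$$
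Thus $|P_0|\le0.9\,\ell\|z\|/|Z'|$. From $Z(v_0+Z_di_0)=Z_dP_0-jLv_0$ we get
$$|v_0+Z_di_0|\le\frac{0.9\,\ell|Z_d|+L|Z'|}{|Z||Z'|}\|z\|.$$
The angle between $Z'$ and $Z_d$ is at most $\arctan(1/5)$, so its cosine exceeds $0.9$. Projecting (27) onto $Z'$ shows that the numerator is at most $(L+\ell)|Z|$. This is (22) with $\gamma=0$.

The two cases together define an odd function $\gamma$ with $|\gamma|\le\beta$. ∎

### B. The optimal settling time

**Proposition 3.** Consider PF2 with exact data. The constants below do not depend on $a_0$.

**(i)** If $E>E_1$, there is $C'$ such that $\mathcal T(a_0)\le C'(1+1/a_0)$ for all $a_0>0$.

**(ii)** If $E<E_2$ and $K\ge K_0$, then $\mathcal T(a_0)\ge\tau/a_0$ for all $a_0>0$, and $\mathcal T(0)=\infty$.

**(iii)** If $E>\max\{E_1,E_2\}$ and $R\le X_q'/5$, there are $T,\bar a>0$ with the following property for all $a_0\in[0,\bar a]$. Two trajectories in $\mathcal C$ that share $(V,I,u_1)$ on an interval of length $T$ have the same state on that interval, with angles taken modulo $2\pi$. Consequently some estimator recovers the full state exactly for $t\ge T$, and $\mathcal T(a_0)\le T$.

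*Proof.* When $E>E_1$, use (9) to fix $T_*$ such that $\mathcal N(t-T_*,t)\ge1$ on $\mathcal C$ for all $t\ge T_*$.

**(i)** Run the first equation of (11) from $\hat\omega(0)=0$, so that $|\hat\omega-x_2|\le Ke^{-a_0t}$. Put $U(t,s)=\exp(j\int_s^t\hat\omega)$, and let $\hat x_1(t)$ be the argument of
$$\int_{t-T_*}^tU(t,s)G(s)\,ds+T_q\big[F(t)-U(t,t-T_*)F(t-T_*)\big].$$
This differs from $e^{jx_1(t)}\mathcal N(t-T_*,t)$ by at most $C''e^{-a_0(t-T_*)}$, with $C''$ independent of $a_0$. The angle error is at most $\theta$ once this bound is below $\sin\theta$.

**(ii)** At time $\tau/a_0$, a causal estimator returns the same value on both trajectories of Lemma 5(i). Its error is at least $\pi/2$ on one of them. For $a_0=0$, Lemma 5(ii) gives the same conclusion at arbitrarily late times.

**(iii)** Suppose the claim is false. The class $\mathcal C$ is invariant under forward time shifts, and by (3) equal angles on an interval imply equal states. So for every integer $N\ge1$ there are $a_0\le N^{-2}$ and two trajectories that share $(V,I,u_1)$ on $[0,N]$ and have $\eta\not\equiv0\pmod{2\pi}$ there.

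By (19), $\dot\eta=\Omega_Ne^{-a_0t}$ with $|\Omega_N|\le2K$. Along a subsequence $\Omega_N\to\Omega$, and then $\sup_{[0,N]}|\dot\eta-\Omega|\to0$. Lower case phasors refer to the first trajectory. Those of the second are obtained by multiplying by $e^{-j\eta}$.

*Case $\Omega=0$.* Fix a large number $\Lambda$. We claim that for large $N$ there is an interval of length $T_*$ on which either $\eta\equiv\pi\pmod{2\pi}$, or
$$\sin\eta\ne0\quad\text{and}\quad|\dot\eta|\le|\sin\eta|/\Lambda.\tag{28}$$
This is clear if $\Omega_N=0$. Otherwise $|\Omega_N|/e\le|\dot\eta|\le|\Omega_N|$, and (28) can fail only where $\eta$ is within $\pi\Lambda|\Omega_N|/2$ of $\pi\mathbb Z$. For large $N$, these times form at most $N|\Omega_N|/\pi+2=o(N)$ intervals, each of length at most $e\pi\Lambda$. Their complement contains the required interval.

If $\eta\equiv\pi$, the two values of $\mathcal N$ over this interval are opposite. This is impossible, since both are at least $1$.

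Suppose (28) holds. The functions $\operatorname{Im}f$ and $\operatorname{Im}(fe^{-j\eta})$ are $C^1$ and $\sin\eta\neq0$, so $f$ is $C^1$. By (4), $\psi=T_q\dot f+g$ is real. Equation (4) for the second trajectory reads
$$\psi\sin\eta=-T_q\dot\eta\operatorname{Re}(fe^{-j\eta}).$$
Hence $1\le\mathcal N=\int\psi\le T_*T_q\sup|f|/\Lambda$, which is false for large $\Lambda$.

*Case $\Omega\ne0$.* By a diagonal argument we may assume that the limits
$$v_n=\lim_N\frac1N\int_0^Nve^{-jn\eta},\qquad i_n=\lim_N\frac1N\int_0^Nie^{-jn\eta}$$
exist for all $n\in\mathbb Z$. Define $f_n,g_n$ in the same way. For $n\neq0$,
$$\Omega\int_0^Ne^{jn\eta}=\int_0^N\dot\eta\,e^{jn\eta}+o(N)=o(N).$$
The exponentials are thus orthonormal in the limit. Bessel's inequality and (7) give
$$\sum_n|v_n|^2\le\bar V^2,\qquad\sum_n|i_n|^2\le K^2.$$

Put $\lambda=\Omega T_q$. Multiply (4) by $e^{-jn\eta}/N$, integrate by parts and pass to the limit. This gives
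$$g_n+jn\lambda f_n=(g_{-n}-jn\lambda f_{-n})^*,$$
which is $P_n=P_{-n}^*$ in the notation of Lemma 6. For the second trajectory, $(f_n,g_n)$ is replaced by $(f_{n+1},g_{n+1})$, and we obtain $Q_{1+n}=Q_{1-n}^*$. Averaging (5) gives $E\le\operatorname{Re}(v_0+Z_di_0)$. By Lemma 6,
$$(1-\gamma(\lambda))E^2\le\frac{(L+\ell)^2}{|Z'|^2}\sum_{n\text{ even}}|v_n|^2.$$
Exchanging the two trajectories replaces $\lambda$ by $-\lambda$ and $v_n$ by $v_{1-n}$. Therefore
$$(1+\gamma(\lambda))E^2\le\frac{(L+\ell)^2}{|Z'|^2}\sum_{n\text{ odd}}|v_n|^2.$$
Adding these inequalities gives $E\le E_2$, a contradiction.

For the last assertion of (iii), let the estimator return at time $t$ the current state of any trajectory in $\mathcal C$ that is consistent with the data on $[0,t]$. ∎

**Remark 4.** For $E_1<E<E_2$ and $K\ge K_0$, parts (i) and (ii) give $\mathcal T(a_0)=\Theta(1/a_0)$ as $a_0\to0$. In this range, no estimator improves on the time scale of the open-loop speed estimate of [7] by more than a constant factor.

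**Remark 5.** The phasors in Lemma 5 can vanish at isolated times, whereas [7] takes their magnitudes to be positive. To meet that convention, multiply $e^{j\eta}$ in (21) by a constant slightly larger than $1$. Equation (4) still holds in both frames, and the strict inequalities (20) leave room for the change. In both $V$ and $I$ the rotating term then has the larger modulus, so neither vanishes.

## V. Numerical Illustration

The table evaluates the thresholds for two representative parameter sets, in per unit, with $\bar V=1$ and $R=0$.

| $X_d$ | $X_q$ | $X_q'$ | $E_1$ | $E_2$ |
|---|---|---|---|---|
| 1.8 | 1.7 | 0.55 | 0.06 | 1.61 |
| 1.0 | 0.6 | 0.30 | 0.67 | 1.65 |

The level $E=1$, which gives rated voltage on open circuit, lies between the thresholds in both cases. Proposition 1 then gives global convergence, including through faults and pole slips. For large $K$ and small damping, the optimal worst-case settling time is proportional to $2H/(D\omega_0)$. If the second machine is known only to have mean field voltage at least $0.5$, its minimax angle error is $\arccos0.75\approx41^\circ$, even with exact measurement of both inputs.

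The trajectories behind the lower bounds are severe. Those of Lemma 3 lie far from the normal load angle. Those of Lemma 5 have deep voltage dips and may need large swings of the field voltage. The bounds therefore limit global guarantees, and do not exclude better performance near a normal operating point.

## VI. Concluding Remarks and Future Research

For the problems of [7], posed on the class (7), we have identified two limits.

**L1.** With positive damping, observation with error proportional to the noise is possible exactly when $E>E_1$, whether or not the field voltage is measured. On both sides of $E_1$, the minimax error follows the inverse power-angle curve up to constant factors.

**L2.** With exact data, unknown field voltage, $E>E_1$, $R\le X_q'/5$ and large $K$, the value $E_2$ separates settling times of order $1/a_0$ from settling times that stay bounded as the damping vanishes.

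Proposition 3(iii) is an existence result. Its window length is not explicit, and we have not realized its estimator by a finite-dimensional system. Finding such a realization remains open, as do the boundary case $E=E_2$ and the effect of exciter ceilings on the second threshold.
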